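# An extremal principle for Poisson convergence on the free Poisson algebra

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bourguin proved that, for tamed kernels of a fixed order, the third and fourth moments govern the convergence of multiple free Poisson integrals to a free Poisson law. We show that this is the infinitesimal form of an extremal principle. Among self-adjoint multiple free Poisson or Wigner integrals $F$ of given variance and arbitrary order, the Fuglede–Kadison determinant of $z-F$ at a non-real point $z$ has an explicit upper bound. Equality holds exactly when $F$ has one particular dilated free Poisson law, or the semicircular law if $z$ is imaginary. The bound is stable, uniformly in the order. Consequently, for integrals of variance $\lambda$, the convergence of a single logarithmic moment is necessary and sufficient for weak convergence to the centered free Poisson law of rate $\lambda$. The kernels need only be square integrable, and the orders may be unbounded. At unit variance, semicircular convergence is equivalent to convergence of the first absolute moment. For a fixed order and variance $\lambda$, we also determine which rates occur, and prove Bourguin's transfer principle under weak convergence alone.

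## 1. Introduction and background

### 1.1. Overview

By the theorem of Nualart and Peccati [22], a normalized sequence in a fixed Wiener chaos is asymptotically Gaussian once its fourth moments tend to 3. Kemp, Nourdin, Peccati and Speicher [18] proved the analogue for multiple Wigner integrals $I_q^S(f)$, and Nourdin and Peccati [21] treated free Poisson limits of these integrals. Bourguin and Peccati [6] obtained semicircular limits for the multiple integrals $I_q^{\hat N}(f)$ of a centered free Poisson measure $\hat N$.

Write $\varphi$ for the trace, and $Z(\lambda)$ for a centered free Poisson variable of rate $\lambda>0$. A multiple integral is self-adjoint when its kernel is *mirror symmetric*, meaning that $f(t_1,\dots,t_q)=\overline{f(t_q,\dots,t_1)}$. Our starting point is the following result.

**Theorem 1.1 (Bourguin [4]).** *Fix $q\ge1$. Let $(f_n)$ be a tamed sequence of mirror-symmetric kernels in $L^2(\mathbb R_+^q)$ with $\|f_n\|^2=\lambda$, and let $F_n=I_q^{\hat N}(f_n)$. All moments of $F_n$ converge to those of $Z(\lambda)$ if and only if*
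$$
\Delta(F_n):=\varphi(F_n^4)-2\varphi(F_n^3)-(2\lambda^2-\lambda)\longrightarrow0 .
$$

Tameness asks that the kernels be bounded with bounded support, and that every diagram integral of $|f_n|$ stay bounded in $n$. It is an infinite list of hypotheses, which controls all moments in advance.

Related results include multidimensional versions [14], moment theorems for the tetilla law [11] and for freely infinitely divisible laws [1], quantitative bounds on Wigner chaos [5, 8, 9], and a classical counterpart for integer-valued functionals [24]. All of them use polynomial moments of order at least four.

On a fixed Wigner chaos this costs nothing, because the variance controls the operator norm [3]. A free Poisson integral with a square-integrable kernel, however, may have no moment beyond the second. Even for bounded kernels, the condition $\Delta(F_n)\to0$ is not necessary for weak convergence. For example, normalize $\mathbf 1_{[0,\lambda]}+n\mathbf 1_{(\lambda,\lambda+n^{-3}]}$ to have squared norm $\lambda$. The resulting integrals converge in $L^2$ to a copy of $Z(\lambda)$, while $\Delta(F_n)\to\infty$.

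Two questions therefore remain. What is the exact condition for Poisson convergence on the free Poisson algebra? And what distinguishes the free Poisson law among all laws of multiple integrals? Our main result answers both.

From now on, $I_q$ without a superscript stands for either $I_q^{\hat N}$ or $I_q^S$, and $\Rightarrow$ denotes weak convergence of spectral distributions.

**Theorem 1.2.** *Let $\lambda>0$ and $0<t<\min\{4,1/\lambda\}$, and consider the positive polynomial*
$$
Q_t(x)=tx^2-t(1-\lambda t)x+(1-\lambda t)^2 .
$$

1. *For every $q\geq1$ and every mirror-symmetric $f\in L^2(\mathbb R_+^q)$ with $\|f\|^2=\lambda$,*
$$
\varphi\big(\log Q_t(I_q(f))\big)\le-\lambda t .
$$
*Equality holds if and only if $I_q(f)$ has the law of $Z(\lambda)$.*

2. *Let $(q_n)$ be any sequence of positive integers. Let $f_n\in L^2(\mathbb R_+^{q_n})$ be mirror symmetric with $\|f_n\|^2=\lambda$, and let $F_n=I_{q_n}(f_n)$. The following are equivalent:*
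   - (i) $F_n\Rightarrow Z(\lambda)$;
   - (ii) $\varphi(\log Q_t(F_n))\to-\lambda t$;
   - (iii) $F_n^2-F_n-\lambda-I_{2q_n}(f_n\otimes f_n)\to0$ *in* $L^1(\varphi)$.

**Remark 1.3.** For a bounded integral $F$ of variance $\lambda$,
$$
\varphi(\log Q_t(F))=-\lambda t-\tfrac12\Delta(F)\,t^2+O(t^3).
$$
Thus Bourguin's statistic is the leading term of the deficit in part 1 as $t\to0$.

Theorem 1.2 also contains Theorem 1.1. If $F=I_q(f)\in L^4$, the component of order $2q$ of $F^2$ is $I_{2q}(f\otimes f)$. It follows that $\Delta(F)$ is the squared $L^2$ norm of the expression in (iii). Hence $\Delta(F_n)\to0$ implies (i), without tameness and for arbitrary orders. For tamed sequences all moments are bounded, so they converge too.

Theorem 1.2 comes from a determinant inequality. For $a\in\mathbb R$, let $\pi_a$ be the centered law with free cumulants $\kappa_m=a^{m-2}$, $m\ge2$. Thus $\pi_0$ is the standard semicircular law, and $\pi_{1/\sqrt\lambda}$ is the law of $Z(\lambda)/\sqrt\lambda$. For $r\ge0$, define $\gamma(r)\in(0,1]$ by $\gamma^{-1}-\gamma=r$, and put
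$$
\Psi(r)=\max_{w>0}\Big\{\log w-\tfrac12(w-r)^2\Big\}=-\log\gamma(r)-\tfrac12\gamma(r)^2 .
$$
For $z$ in the upper half-plane $\mathbb C^+$, set
$$
a(z)=\frac{2\operatorname{Re}z}{1-\gamma(|z|)^2}.
$$
We write $g_F$ and $g_{\pi_a}$ for Cauchy transforms.

**Theorem 1.4.** *Let $q\ge1$ and $F=I_q(f)$, with $f$ mirror symmetric and $\|f\|=1$. For every $z\in\mathbb C^+$,*
$$
\varphi(\log|z-F|)\le\Psi(|z|)=\int\log|z-x|\,\pi_{a(z)}(dx).
$$
*Let $\delta_z(F)=\Psi(|z|)-\varphi(\log|z-F|)$. For every $\zeta\in\mathbb C^+$,*
$$
|g_F(\zeta)-g_{\pi_{a(z)}}(\zeta)|\le C(z,\zeta)\,\delta_z(F)^{1/4},
$$
*where the constant depends neither on $q$ nor on $f$.*

On the imaginary axis the extremal law is semicircular. Integrating along that axis gives sharp Khintchine inequalities, and versions of the fourth moment theorems of [6, 18] in which the first moment suffices.

**Corollary 1.5.** *Let $F$ and $F_n$ be self-adjoint multiple integrals of variance one and arbitrary orders. Put $m_p=\int|x|^p\,\pi_0(dx)$.*

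1. *We have $\varphi(|F|^p)\le m_p$ for $0<p<2$, and $\varphi(|F|^p)\ge m_p$ for $2<p<4$.*
2. *If $\varphi(|F_n|^p)\to m_p$ for one $p\in(0,2)\cup(2,4)$, then $F_n\Rightarrow\pi_0$. For $p<2$ the converse holds. In particular,*
$$
F_n\Rightarrow\pi_0\quad\Longleftrightarrow\quad\varphi(|F_n|)\to\frac{8}{3\pi}.
$$

Bourguin [4, Theorem 1.8] found that, under the hypotheses of Theorem 1.1 and the condition $\Delta(F_n)\to0$, the limit of the Wigner integrals with the same kernels depends on the parity of $q$. We obtain this dichotomy from weak convergence alone.

**Theorem 1.6.** *Fix $q\ge1$ and $\lambda>0$. There exist mirror-symmetric $f_n\in L^2(\mathbb R_+^q)$ with $\|f_n\|^2=\lambda$ and $I_q^{\hat N}(f_n)\Rightarrow Z(\lambda)$ if and only if $q$ is odd or $\lambda$ is an integer. For every such sequence:*

- (i) *if $q$ is even, then $I_q^S(f_n)\Rightarrow Z(\lambda)$;*
- (ii) *if $q$ is odd, then $I_q^S(f_n)$ converges weakly to the centered semicircular law of variance $\lambda$.*

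**Remark 1.7 (method and related work).** Mai and Speicher [19] computed the determinant of a semicircular matrix pencil without constant term. Kargin [17] studies variational formulas for shifted semicircular pencils, and Concetti, Belius and Genovese [10] give one for logarithmic potentials of free convolutions. We need a bound for pencils with free Poisson entries from which the size of the matrices cancels exactly. This is provided by Lemmas 4.3 and 4.4.

Their proofs borrow several known devices:

- linearization [16] and hermitization;
- the canonical form of a matrix product state [23];
- a Hamilton–Jacobi argument for log-determinants, in the spirit of [12], along an adaptively chosen path as in [2].

The inequality holds for a whole family of lower-order perturbations of $F$. Stability comes from testing it against these perturbations.

### 1.2. Plan

Section 2 fixes notation and recalls standard facts. Section 3 proves the results above. The lemmas it uses are proved in Section 4, which does not depend on Section 3.

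## 2. Preliminaries

### 2.1. The free Poisson algebra

See [3, 6, 20] for the following constructions. Let $X$ be $\hat N$ or $S$, with Lebesgue control measure on $\mathbb R_+$. Let $(\mathscr A,\varphi)$ be the tracial von Neumann algebra it generates, and write $\|\cdot\|_p$ for the norm of $L^p(\mathscr A,\varphi)$.

The map $I=\bigoplus_{k\ge0}I_k$ is unitary from $\bigoplus_{k\ge0} L^2(\mathbb R_+^k)$ onto $L^2(\mathscr A,\varphi)$. A mirror-symmetric kernel gives a self-adjoint, possibly unbounded, operator. For self-adjoint $F,F'\in L^2$ and Lipschitz $h$,
$$
\|h(F)-h(F')\|_2\le\operatorname{Lip}(h)\,\|F-F'\|_2 .\tag{2.1}
$$

Let $\tilde s$ denote the tuple $s$ in reverse order. The arc and star contractions are
$$
(f\overset r\frown g)(u,v)=\int_{\mathbb R_+^r}f(u,\tilde s)g(s,v)\,ds,\qquad
(f\star_r^{r-1}g)(u,x,v)=\int_{\mathbb R_+^{r-1}}f(u,x,\tilde s)g(s,x,v)\,ds .
$$
A *step kernel* is a linear combination of indicators of bounded boxes. Its integral is a bounded operator. For step kernels of orders $m$ and $n$,
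$$
I(f)I(g)=\sum_{r=0}^{m\wedge n}I(f\overset r\frown g)+\varepsilon\sum_{r=1}^{m\wedge n}I(f\star_r^{r-1}g),\tag{2.2}
$$
where $\varepsilon=1$ for $\hat N$ and $\varepsilon=0$ for $S$.

Take finitely many disjoint bounded intervals $B_i$, and put $e_i=|B_i|^{-1/2}\mathbf 1_{B_i}$. The variables $x_i=I_1(e_i)$ are free, and $x_i$ has law $\pi_{a_i}$ with $a_i=\varepsilon|B_i|^{-1/2}$. We call a kernel *elementary* if, for some such intervals, it is a linear combination of tensors
$$
e_{i_1}\otimes\dots\otimes e_{i_q}\qquad\text{with } i_1\ne i_2,\ i_2\ne i_3,\ \dots,\ i_{q-1}\ne i_q .
$$
The integral of this tensor is $x_{i_1}\cdots x_{i_q}$. Mirror-symmetric elementary kernels are dense among mirror-symmetric kernels.

For $Y=I(\xi)\in L^2$ and a kernel $\eta$ of a single order, define
$$
Y\diamond\eta=I(\xi\otimes\eta),\qquad \mathcal D_\eta(Y)=Y\,I(\eta)-Y\diamond\eta .
$$
Then $\mathcal D_\eta(1)=0$, and
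$$
\|Y\diamond\eta\|_2=\|Y\|_2\|\eta\|,\qquad\|\mathcal D_\eta(Y)\|_1\le2\|Y\|_2\|\eta\| .\tag{2.3}
$$

Given $a\in\mathbb R$ and a mirror-symmetric $f$ of norm one, with $F=I(f)$, we write
$$
W_k=I(f^{\otimes k})\quad(k\ge0),\qquad R_k=(F-a)W_k-W_{k+1}-W_{k-1}\quad(k\ge1).\tag{2.4}
$$
The $W_k$ are self-adjoint and orthonormal, with $W_0=1$ and $W_1=F$.

### 2.2. Determinants

For $T\in M_d(\mathscr A)$, let
$$
\mathcal L(T)=(\operatorname{Tr}\otimes\varphi)(\log|T|)\in[-\infty,\infty),
$$
where $\operatorname{Tr}$ is not normalized. We use the following facts from [7, 13, 15].

- $\mathcal L(TT')=\mathcal L(T)+\mathcal L(T')$ and $\mathcal L(T^*)=\mathcal L(T)$.
- $\mathcal L(e^T)=\operatorname{Re}(\operatorname{Tr}\otimes\varphi)(T)$.
- For a triangular matrix, $\mathcal L$ is the sum of its values on the diagonal entries.
- Every $T\in\mathscr A$ has a *Brown measure* $\nu_T$. This is a compactly supported probability measure such that, for all $\zeta\in\mathbb C$,
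$$
\mathcal L(T-\zeta)=\int\log|w-\zeta|\,d\nu_T(w),\qquad\int w\,d\nu_T=\varphi(T),\qquad\int|w|^2d\nu_T\le\|T\|_2^2 .
$$

For a scalar matrix $Y$, let $\sigma_j(Y)$ be its singular values in decreasing order. Let $\mathsf N(Y)$ be the sum of the squared moduli of its eigenvalues. The inequalities of Schur and Mirsky read
$$
\mathsf N(Y)\le\|Y\|_{\rm HS}^2,\qquad\sum_j\big(\sigma_j(Y)-\sigma_j(Y')\big)^2\le\|Y-Y'\|_{\rm HS}^2 .
$$

### 2.3. The laws $\pi_a$

The law $\pi_a$ has compact support and $R$-transform $g\mapsto g/(1-ag)$. Hence, for $\zeta\in\mathbb C^+$,
$$
g_{\pi_a}(\zeta)=\frac1{\zeta-\omega},\qquad\text{where }\ \omega+\omega^{-1}=\zeta-a,\quad|\omega|<1 .\tag{2.5}
$$
The set $\Gamma_a=\{z\in\mathbb C^+:a(z)=a\}$ is the smooth curve
$$
z=(\gamma^{-1}-\gamma)e^{i\theta},\qquad\cos\theta=\frac{a\gamma}2,\qquad0<\gamma<\min\{1,2/|a|\}.
$$
As $\gamma\to0$, we have $|z|\to\infty$ and $\theta\to\pi/2$. Substituting in (2.5) gives
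$$
\omega=-\gamma e^{i\theta},\qquad g_{\pi_a}(z)=\gamma e^{-i\theta}\qquad(z\in\Gamma_a).\tag{2.6}
$$
Since $\Psi'=\gamma$, the functions $\Psi(|z|)$ and $\int\log|z-x|\,\pi_a(dx)$ have the same differential $\operatorname{Re}(\gamma e^{-i\theta}dz)$ on $\Gamma_a$. Both equal $\log|z|+o(1)$ at infinity. Therefore
$$
\int\log|z-x|\,\pi_a(dx)=\Psi(|z|)\qquad(z\in\Gamma_a).\tag{2.7}
$$

## 3. Proof of the main results

### 3.1. Proof of Theorem 1.4

By (2.1), we may assume that $f$ is elementary. Lemma 4.4 with $p=0$ gives $\delta:=\delta_z(F)\ge0$. Together with (2.7), this proves the first assertion.

For the second, we may assume $\delta\le1$. Put
$$
a=a(z),\qquad G=(z-F)^{-1},\qquad g=\varphi(G),\qquad g_*=g_{\pi_a}(z),
$$
and let $\gamma,\omega$ be as in (2.6). In Steps 1–3, all constants depend only on $z$. We write $O_1(\cdot)$ for a bound in $L^1$.

*Step 1: first-order conditions.* Use the Schmidt data $(s_\alpha,u_\alpha,v_\alpha)_{\alpha\in J}$ of $f$, defined before Lemma 4.4. For a complex vector $p=(p_0,(p_\alpha)_{\alpha\in J})$, set
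$$
Y_p=p_0+\sum_{\alpha\in J}p_\alpha\sqrt{s_\alpha}\,I(v_\alpha).
$$
Then $\|Y_p\|_2\le\|p\|$, because $s_\alpha\le1$ and the elements $1$, $I(v_\alpha)$ are orthonormal.

Apply Lemma 4.4 at the point $z+p_0$, and factor $z-F+Y_p=(z-F)(1+GY_p)$. The function $s\mapsto\Psi(\sqrt s)$ is concave, so
$$
\mathcal L(1+GY_p)\le\delta+\operatorname{Re}(g_*p_0)+\frac{\gamma}{2|z|}\|p\|^2 .
$$
Replace $p$ by $e^{i\vartheta}p$ and integrate against $(1+\cos\vartheta)\,d\vartheta/2\pi$. By Lemma 4.5,
$$
\operatorname{Re}\big(\varphi(GY_p)-g_*p_0\big)\le2\delta+C\|p\|^2 .
$$
Optimizing over $p$ yields
$$
|g-g_*|^2+\sum_{\alpha\in J}s_\alpha\,|\varphi(G\,I(v_\alpha))|^2\le C\delta .\tag{3.1}
$$

*Step 2: an approximate resolvent identity.* Write $G=\sum_jI_j(\xi_j)$, so that $\xi_0=g$, and put
$$
D=\sum_{0<j<q}I(f\overset j\frown\xi_j)=\sum_{\alpha\in J}s_\alpha\,\varphi(I(v_\alpha)G)\,I(u_\alpha).
$$
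By (3.1), $\|D\|_2\le C\sqrt\delta$.

Let $G_k=G\diamond f^{\otimes k}$. Lemma 4.6(a) and the relation $FG=zG-1$ give
$$
(z-F)G_k=W_k-g\,(FW_k-W_{k+1})-\mathcal D_{f^{\otimes k}}(D).
$$
Multiply on the left by $G$, and use (2.3), (3.1) and $1-zg_*=-g_*\omega$. Uniformly in $k\ge0$, we obtain
$$
G_k=g_*W_k+g_*G\,(W_{k+1}-\omega W_k)+O_1(\sqrt\delta).\tag{3.2}
$$

*Step 3: the three-term recurrence.* We have $\varphi(G_k)=g\,\varphi(W_k)$. Taking traces in (3.2) therefore gives
$$
\varphi(GW_{k+1})=\omega\,\varphi(GW_k)+O(\sqrt\delta).
$$
As $|\omega|<1$, it follows that $\varphi(GW_k)=g_*\omega^k+O(\sqrt\delta)$, uniformly in $k$.

Set $G^\circ=g_*\sum_{k\ge0}\omega^kW_k$. Then
$$
\|G^\circ\|_2^2=\frac{\gamma^2}{1-\gamma^2}=\frac\gamma{|z|},\qquad
\langle G,G^\circ\rangle=\frac\gamma{|z|}+O(\sqrt\delta),\qquad
\|G\|_2^2=-\frac{\operatorname{Im}g}{\operatorname{Im}z}=\frac\gamma{|z|}+O(\sqrt\delta).
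$$
Hence $\|G-G^\circ\|_2\le C\delta^{1/4}$. By (2.3),
$$
G_k-\omega G_{k+1}=g_*W_k+O_1(\delta^{1/4}).
$$
On the other hand, (3.2) and $\omega+\omega^{-1}=z-a$ give
$$
G_k-\omega G_{k+1}=g_*W_k+g_*\omega\,GR_{k+1}+O_1(\sqrt\delta).
$$
Comparing the two expressions,
$$
\sup_{k\ge1}\|GR_k\|_1\le C\delta^{1/4}.\tag{3.3}
$$

*Step 4: conclusion.* We have
$$
|\varphi((\zeta-F)^{-1}R_k)|\le\Big(1+\frac{|z-\zeta|}{\operatorname{Im}\zeta}\Big)\|GR_k\|_1 .
$$
The claim now follows from (3.3) and Lemma 4.7. ∎

### 3.2. Proof of Theorem 1.2

Choose $z\in\mathbb C^+$ with
$$
|z|=\frac{1-\lambda t}{\sqrt{\lambda t}},\qquad\operatorname{Re}z=\frac{1-\lambda t}{2\sqrt\lambda}.
$$
This is possible because $t<\min\{4,1/\lambda\}$. Then $\gamma(|z|)^2=\lambda t$, $a(z)=\lambda^{-1/2}$ and $Q_t(\sqrt\lambda\,x)=\lambda t\,|z-x|^2$. Consequently,
$$
\varphi(\log Q_t(F))=-\lambda t-2\,\delta_z(F/\sqrt\lambda).
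$$
Part 1 follows from Theorem 1.4.

For part 2, normalize the kernels to have norm one. We prove, for every $a\in\mathbb R$ and $z\in\Gamma_a$, the equivalence of
$$
\text{(i) }F_n\Rightarrow\pi_a,\qquad\text{(ii) }\delta_z(F_n)\to0,\qquad\text{(iii) }\|R_1\|_1\to0 .
$$
Here $W_k$ and $R_k$ are built from $f_n$ as in (2.4). None of the three conditions is affected by a perturbation of $f_n$ that tends to zero in $L^2$. We may therefore take $f_n$ elementary. Put $P(x)=x^2-ax-1$, so that $R_1=P(F_n)-W_2$.

*Step 1: (i) is equivalent to (ii).* Theorem 1.4 shows that (ii) implies (i). The converse follows from (2.7), since bounded variances make $\log|z-x|$ uniformly integrable.

*Step 2: (i) implies (iii).* Choose $\tau$ such that $\pi_a$ is supported in $(-\tau,\tau)$, and let $\Pi=\mathbf 1_{[-\tau,\tau]}(F_n)$. By (ii) and (3.3),
$$
\|\Pi R_1\|_1\le(|z|+\tau)\,\|(z-F_n)^{-1}R_1\|_1\to0 .
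$$
Since $F_n$ and $\pi_a$ have the same variance, $\varphi((1-\Pi)(1+F_n^2))\to0$. Hence
$$
\|(1-\Pi)R_1\|_1\le\varphi\big((1-\Pi)|P(F_n)|\big)+\varphi(1-\Pi)^{1/2}\to0 .
$$

*Step 3: (iii) implies (i).* By tightness, we may assume $F_n\Rightarrow\mu$. From $F_n^2=R_1+aF_n+1+W_2$ we get
$$
\varphi\big(F_n^2\,\mathbf 1_{\{|F_n|>\tau\}}\big)\le\|R_1\|_1+\frac{2+|a|}{\tau}.
$$
Thus $\varphi(h(F_n))\to\int h\,d\mu$ for every continuous $h$ of at most quadratic growth. In particular, $\mu$ is centered with variance one.

For bounded continuous $h$, condition (iii) gives
$$
\varphi(W_2\,h(F_n))\to\int Ph\,d\mu .\tag{3.4}
$$
Since $W_2$ is a unit vector orthogonal to $F_n$, it follows that
$$
\Big|\int Ph\,d\mu\Big|\le\|h-\beta x\|_{L^2(\mu)}\qquad\text{for all }\beta\in\mathbb R .
$$
Taking $\beta=0$ gives $\|P\|_{L^2(\mu)}\le1$. Taking $\beta=1$ and $h\to x$ gives $\int xP\,d\mu=0$. By approximation, (3.4) extends to continuous $h$ of at most linear growth.

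So $\mu$ and $\pi_a$ have the same first three moments, and
$$
\int x^4\,d(\mu-\pi_a)=\|P\|_{L^2(\mu)}^2-1 .
$$
The inequality of Theorem 1.4 passes to the limit $\mu$. As $\zeta\to\infty$ along $\Gamma_a$, a Taylor expansion and dominated convergence give
$$
0\ge\int\log|\zeta-x|\,(\mu-\pi_a)(dx)=\tfrac14\big(1-\|P\|_{L^2(\mu)}^2\big)\operatorname{Re}\zeta^{-4}+o(|\zeta|^{-4}).
$$
Since $\arg\zeta\to\pi/2$, this forces $\|P\|_{L^2(\mu)}=1$.

Let $h_\tau(x)=\max(-\tau,\min(x,\tau))$, $Y_n=h_\tau(F_n)$ and $P_\tau(x)=xh_\tau(x)-ax-1$. By what we have just shown,
$$
\|Y_n-F_n\|_2\to\|h_\tau-x\|_{L^2(\mu)},\qquad\|P_\tau(F_n)-W_2\|_2\to\|P_\tau-P\|_{L^2(\mu)} .
$$
Both limits tend to zero as $\tau\to\infty$. With $\eta=f_n^{\otimes(k-1)}$, write
$$
R_k=(F_n-Y_n)W_k+\big[Y_nW_k-(Y_nF_n)\diamond\eta\big]+\big(P_\tau(F_n)-W_2\big)\diamond\eta .
$$
Lemma 4.6(b) and (2.3) give
$$
\sup_k\|R_k\|_1\le3\|Y_n-F_n\|_2+\|P_\tau(F_n)-W_2\|_2 .
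$$
Let $n\to\infty$, and then $\tau\to\infty$. We obtain $\sup_k\|R_k\|_1\to0$, and Lemma 4.7 shows that $\mu=\pi_a$. ∎

### 3.3. Proof of Corollary 1.5

By scaling, there are constants $c_p>0$ such that
$$
|x|^p=c_p\int_0^\infty\log\Big(1+\frac{x^2}{r^2}\Big)r^{p-1}dr\qquad(0<p<2),
$$
$$
|x|^p=c_p\int_0^\infty\Big[\frac{x^2}{r^2}-\log\Big(1+\frac{x^2}{r^2}\Big)\Big]r^{p-1}dr\qquad(2<p<4).
$$
Both integrands are non-negative, and $a(ir)=0$. By Tonelli's theorem,
$$
\varphi(|F|^p)-m_p=\operatorname{sign}(p-2)\;2c_p\int_0^\infty\delta_{ir}(F)\,r^{p-1}dr .
$$
This proves part 1.

If the integral tends to zero along $(F_n)$, every subsequence has a further subsequence along which $\delta_{ir}(F_n)\to0$ for almost every $r$. Theorem 1.4 then gives $F_n\Rightarrow\pi_0$. For $p<2$, the converse follows from uniform integrability. ∎

### 3.4. Proof of Theorem 1.6

Here $I=I^{\hat N}$. Suppose that $F_n=I(f_n)\Rightarrow Z(\lambda)$ and $\|f_n\|^2=\lambda$. As before, we may take $f_n$ elementary.

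Call a sequence $(Y_n)$ in $L^2$ *almost bounded* if, for every $\epsilon>0$, there are $B_n\in\mathscr A$ with
$$
\sup_n\|B_n\|_\infty<\infty,\qquad\limsup_n\|Y_n-B_n\|_2\le\epsilon .
$$
The sequence $(F_n)$ is almost bounded, by the truncation in Step 2 of Section 3.2.

*Step 1: separating the contractions.* By Theorem 1.2, the element $F_n^2-F_n-\lambda-I(f_n\otimes f_n)$ tends to zero in $L^1$. Its components have order at most $2q$. By inverting a Vandermonde matrix, each component is a fixed linear combination of images of this element under the contractions $T_\rho$ of Lemma 4.8. So each component tends to zero in $L^1$.

Fix $0<j<q$. Star contractions of $f_n$ with itself have odd order. The component of order $2j$ therefore has kernel
$$
h_n=f_n\overset{q-j}\frown f_n-\mathbf 1_{\{2j=q\}}f_n ,
$$
which is bounded in $L^2$.

Let $v_n$ be kernels of a fixed order $l\le2j$ such that $(I(v_n))$ is almost bounded. Lemma 4.8 gives
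$$
2^{-2j}\|I(h_n\overset l\frown v_n)\|_1\le\|I(h_n)\|_1\|B_n\|_\infty+\|h_n\|\,\|I(v_n)-B_n\|_2 ,
$$
and hence
$$
\|I(h_n\overset l\frown v_n)\|_1\to0 .\tag{3.5}
$$

*Step 2: $\|h_n\|\to0$.* Define Hilbert–Schmidt operators by
$$
K_nv=f_n\overset{q-j}\frown v\quad(v\in L^2(\mathbb R_+^{q-j})),\qquad H_nu=h_n\overset j\frown u\quad(u\in L^2(\mathbb R_+^{j})).
$$
By mirror symmetry, $H_n=K_nK_n^*$ if $2j\neq q$. If $2j=q$, then $K_n$ is self-adjoint and $H_n=K_n^2-K_n$.

We claim that $\|H_n\|_{\rm op}\to0$. Otherwise, along a subsequence, $H_n$ has a unit eigenvector $u_n$ whose eigenvalue stays away from zero. In both cases $u_n=K_nv_n$ with $\|v_n\|$ bounded. By Lemma 4.8, the sequence $I(u_n)=2^q\,\mathcal C(F_n,I(v_n))$ is almost bounded. Then (3.5), applied to $u_n$, gives $\|I(u_n)\|_1\to0$. This contradicts
$$
1=\|I(u_n)\|_2^2\le\|I(u_n)\|_1\|B_n\|_\infty+\|I(u_n)-B_n\|_2 ,
$$
and the claim follows.

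If $2j\ne q$, then $\|h_n\|^2=\operatorname{Tr}(H_nK_nK_n^*)\le\lambda\|H_n\|_{\rm op}\to0$. If $2j=q$, then
$$
\|h_n\|^2=\operatorname{Tr}(H_nK_n^2)-h_n\overset q\frown f_n .
$$
The first term is at most $\lambda\|H_n\|_{\rm op}$, and the second tends to zero by (3.5).

*Step 3: transfer and integrality.* By Step 2 and (2.2) with $\varepsilon=0$,
$$
I_q^S(f_n)^2-\mathbf 1_{\{q\text{ even}\}}I_q^S(f_n)-\lambda-I_{2q}^S(f_n\otimes f_n)\to0\quad\text{in }L^2 .
$$
Apply Section 3.2 with $a=\lambda^{-1/2}$ if $q$ is even, and with $a=0$ if $q$ is odd. This gives (i) and (ii).

Let $q$ be even and $j=q/2$, so that $\|K_n^2-K_n\|_{\rm HS}\to0$. Since $|x^2-x|\ge\frac12\operatorname{dist}(x,\{0,1\})$, the Hilbert–Schmidt distance from $K_n$ to some orthogonal projection tends to zero. Hence $\lambda=\|K_n\|_{\rm HS}^2$ is an integer.

*Step 4: existence.* Let $e_1,e_2,\dots$ be indicators of disjoint unit intervals in $(\lambda,\infty)$.

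If $q=2k+1$, split $[0,\lambda]$ into $n$ intervals $B_i$ of equal length, and take
$$
f_n=\sum_{i=1}^ne_i^{\otimes k}\otimes\mathbf 1_{B_i}\otimes e_i^{\otimes k}.
$$
Then $f_n\star_{k+1}^kf_n=f_n$.

If $q=2k$ and $\lambda$ is an integer, take
$$
f_n=\sum_{l=1}^\lambda w_l\otimes w_l,\qquad w_l=n^{-1/2}\sum_{(l-1)n<i\le ln}e_i^{\otimes k}.
$$
Then $f_n\overset k\frown f_n=f_n$.

In both cases $\|f_n\|^2=\lambda$. Every other star contraction, and every other arc contraction of index $1,\dots,q-1$, is a sum of $O(n)$ orthogonal terms of norm $O(1/n)$. By (2.2), condition (iii) of Theorem 1.2 holds. ∎

## 4. Auxiliary lemmas

Throughout this section, the index $i$ runs over a finite set.

**Lemma 4.1.** *Let $A_i\in M_d(\mathbb C)$ be Hermitian, and suppose that $\sum_iA_i\Lambda A_i\le\Lambda$ for some positive definite $\Lambda$. Then, for every $Y\in M_d(\mathbb C)$,*
$$
\Sigma(Y):=\sum_i\mathsf N(YA_i)\le\|Y\|_{\rm HS}^2 .
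$$

*Proof.* Eigenvalues are invariant under similarity, so Schur's inequality gives
$$
\Sigma(Y)\le\sum_i\|\Lambda^{-1/2}YA_i\Lambda^{1/2}\|_{\rm HS}^2\le\|\Lambda^{-1/2}Y\Lambda^{1/2}\|_{\rm HS}^2 .
$$
Since $\Sigma(Y^*)=\Sigma(Y)$, we also have $\Sigma(Y)\le\|\Lambda^{1/2}Y\Lambda^{-1/2}\|_{\rm HS}^2$.

The function $\zeta\mapsto\Sigma(\Lambda^\zeta Y\Lambda^{-\zeta})$ is continuous and bounded on the strip $|\operatorname{Re}\zeta|\le\frac12$. It is subharmonic, because the eigenvalues of a holomorphic matrix function are locally holomorphic off a discrete set. By the two bounds above, it is at most $\|Y\|_{\rm HS}^2$ on both boundary lines. The Phragmén–Lindelöf principle gives the same bound at $\zeta=0$. ∎

Fix real numbers $a_i$. For $t\in[0,1]$, let $x_i(t)$ be free centered variables with free cumulants $\kappa_m=t\,a_i^{m-2}$, $m\ge2$. Their norms are bounded uniformly in $t$. Given matrices $A_i$, write
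$$
\mathbf X_t=\sum_iA_i\otimes x_i(t),\qquad\mathbb H=\{b\in M_d(\mathbb C):\operatorname{Im}b>0\}.
$$

**Lemma 4.2.** *Let the $A_i$ be Hermitian. For $b\in\mathbb H$, set*
$$
U(t,b)=\mathcal L(b-\mathbf X_t),\qquad\mathbf G(t,b)=(\mathrm{id}\otimes\varphi)\big((b-\mathbf X_t)^{-1}\big).
$$
*Then $U$ is $C^1$ on $[0,1]\times\mathbb H$, its differential in $b$ is $\operatorname{Re}\operatorname{Tr}(\mathbf G\,db)$, and*
$$
\partial_tU\le\frac12\sum_i\mathsf N(\mathbf GA_i).
$$

*Proof.* We have $U=\operatorname{Re}\mathcal U$, where $\mathcal U=(\operatorname{Tr}\otimes\varphi)\log(b-\mathbf X_t)$ with the principal logarithm. For $b$ in a compact subset of $\mathbb H$, the Taylor series of the logarithm and of the inverse about a point far up the imaginary axis converge uniformly at $b-\mathbf X_t$. The joint moments of the $x_i(t)$ are polynomials in $t$. So $\mathcal U$ and $\mathbf G$ are jointly continuous, and holomorphic in $b$. Traciality gives $d_b\,\mathcal U=\operatorname{Tr}(\mathbf G\,db)$.

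Define
$$
\Theta_a(w)=-\int_0^1\frac{u\,w^2}{1-auw}\,du ,
$$
which equals $-\sum_{m\ge2}a^{m-2}w^m/m$ for small $w$. We claim that
$$
\mathcal U(t,b)-\mathcal U(0,b)=\int_0^t\sum_i\operatorname{Tr}\Theta_{a_i}\big(\mathbf G(s,b)A_i\big)\,ds .\tag{4.1}
$$
Since $\operatorname{Im}\mathbf G<0$, the matrix $1-y\mathbf GA_i=\mathbf G(\mathbf G^{-1}-yA_i)$ is invertible for every real $y$. Both sides of (4.1) are therefore holomorphic on the convex set $\mathbb H$. It suffices to compare them when $\|b^{-1}\|$ is small.

In that case, the moment–cumulant formula expands the left side as the absolutely convergent series
$$
-\sum_{n\ge1}\frac1n(\operatorname{Tr}\otimes\varphi)\big((b^{-1}\mathbf X_t)^n\big)=-\sum_{n\ge1}\frac1n\sum_{\sigma\in NC(n)}c(\sigma)\,t^{|\sigma|}.
$$
Here $NC(n)$ is the set of non-crossing partitions, and the weights $c(\sigma)$ are invariant under rotation.

Let $V_k$ be the block of $\sigma$ containing $k$, so that $|\sigma|=\sum_{k=1}^n|V_k|^{-1}$. By rotation invariance, the derivative of the series in $t$ is
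$$
-\sum_{n\geq1}\sum_{\sigma\in NC(n)}\frac{c(\sigma)\,t^{|\sigma|-1}}{|V_1|}.
$$
Fix the size $m$ of $V_1$ and the index $i$ that it carries. The other blocks form independent non-crossing partitions of the $m$ gaps of $V_1$, and summing over each gap produces a factor $\mathbf G$. The derivative is thus
$$
-\sum_i\sum_{m\ge2}\frac{a_i^{m-2}}m\operatorname{Tr}\big((\mathbf GA_i)^m\big),
$$
which proves (4.1).

It remains to check that $\operatorname{Re}\Theta_a(w)\le|w|^2/2$. For $a=0$ this is clear. For $a\ne0$,
$$
a^2\operatorname{Re}\Theta_a(w)=\log|1-aw|+a\operatorname{Re}w\le\tfrac12\big(|1-aw|^2-1\big)+a\operatorname{Re}w=\tfrac12a^2|w|^2 .
$$
Summing over the eigenvalues of $\mathbf GA_i$ finishes the proof. ∎

**Lemma 4.3.** *Let $A_i\in M_d(\mathbb C)$, not necessarily Hermitian. Let $E$ be Hermitian and $\Lambda$ positive definite, and assume that*
$$
A_iEA_i=0\ \text{ for every }i,\qquad\sum_iA_i\Lambda A_i^*\le\Lambda,\qquad\sum_iA_i^*\Lambda A_i\le\Lambda .
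$$
*Then, for every $c\in M_d(\mathbb C)$,*
$$
\mathcal L(E+c-\mathbf X_1)\le\frac12\|E\|_{\rm HS}^2+\sum_{j=1}^d\Psi(\sigma_j(c)).
$$

*Proof.* Assume first that the $A_i$ are Hermitian and that $c\in\mathbb H$. Since $A_iEA_i=0$,
$$
1-\zeta\mathbf GA_i=\big(1-\zeta(\mathbf G-E)A_i\big)(1-\zeta EA_i),\qquad(EA_i)^2=0 .
$$
So $\mathbf GA_i$ and $(\mathbf G-E)A_i$ have the same characteristic polynomial. Lemmas 4.1 and 4.2 give the Hamilton–Jacobi inequality
$$
\partial_tU\le\tfrac12\|\mathbf G-E\|_{\rm HS}^2 .\tag{4.2}
$$

Consider the differential equation
$$
\dot b(s)=\mathbf G(1-s,b(s))^*-E,\qquad b(0)=E+c .
$$
Along a solution, $\operatorname{Im}\dot b>0$. Hence $\operatorname{Im}b(s)\ge\operatorname{Im}c$ and $\|\mathbf G\|\le\|(\operatorname{Im}c)^{-1}\|$. The solution stays in a compact subset of $\mathbb H$, and so exists on $[0,1]$. By (4.2),
$$
\frac d{ds}U(1-s,b(s))\ge-\tfrac12\|\dot b\|_{\rm HS}^2+\operatorname{Re}\operatorname{Tr}\big((\dot b^*+E)\dot b\big)=\tfrac12\|\dot b+E\|_{\rm HS}^2-\tfrac12\|E\|_{\rm HS}^2 .
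$$
Let $w=b(1)$, so that $\int_0^1(\dot b+E)\,ds=w-c$. Integrating and applying the Cauchy–Schwarz inequality,
$$
U(1,E+c)\le\tfrac12\|E\|_{\rm HS}^2+\log|\det w|-\tfrac12\|w-c\|_{\rm HS}^2 .
$$
By Mirsky's inequality, the last two terms together are at most
$$
\sum_j\Big[\log\sigma_j(w)-\tfrac12\big(\sigma_j(w)-\sigma_j(c)\big)^2\Big]\le\sum_j\Psi(\sigma_j(c)).
$$

In the general case, write $\widehat T=\begin{pmatrix}0&T\\T^*&0\end{pmatrix}$. The Hermitian matrices $\widehat A_i$ and $\widehat E$ satisfy the hypotheses with $\Lambda\oplus\Lambda$. For $T=E+c-\mathbf X_1$ and $\epsilon>0$,
$$
2\mathcal L(T)=\mathcal L(\widehat T)\le\mathcal L(\widehat T+\sqrt{-1}\,\epsilon).
$$
Apply the first case to $\widehat c+\sqrt{-1}\,\epsilon$ and let $\epsilon\to0$. The singular values of $\widehat c$ are those of $c$, each taken twice, and $\|\widehat E\|_{\rm HS}^2=2\|E\|_{\rm HS}^2$. This gives the result. ∎

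Let $f$ be an elementary kernel of order $q$ and norm one. For $0<j<q$, choose a Schmidt decomposition
$$
f=\sum_{\alpha\in J_j}s_\alpha\,u_\alpha\otimes v_\alpha,\qquad0<s_\alpha\le1 .
$$
Here $(u_\alpha)$ is an orthonormal family of order $j$, and $(v_\alpha)$ one of order $q-j$. These kernels are partial contractions of $f$, so they are elementary, with the same $e_i$. Let $J$ be the disjoint union of $J_1,\dots,J_{q-1}$, listed in this order.

**Lemma 4.4.** *For every $z\in\mathbb C$ and $p\in\mathbb C^J$,*
$$
\mathcal L\Big(z-I(f)+\sum_{\alpha\in J}p_\alpha\sqrt{s_\alpha}\,I(v_\alpha)\Big)\le\Psi\Big(\sqrt{|z|^2+\|p\|^2}\Big).
$$

*Proof.* Include the trivial decompositions $f=1\otimes f$ and $f=f\otimes1$, indexed by singletons $J_0$ and $J_q$, with $s=1$. For $1\le j\le q$, $\alpha\in J_{j-1}$ and $\beta\in J_j$, put
$$
M_i(\alpha,\beta)=\langle f,\,u_\alpha\otimes e_i\otimes v_\beta\rangle .
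$$
The kernel $f$ is fixed by the projection of its first $j-1$ factors onto the span of the $u_\alpha$. It is also fixed by the projection of its last $q-j$ factors onto the span of the $v_\beta$. So, for each $j$,
$$
f=\sum_{\alpha,i,\beta}M_i(\alpha,\beta)\,u_\alpha\otimes e_i\otimes v_\beta .
$$
Comparing with the Schmidt decompositions gives
$$
s_\alpha v_\alpha=\sum_{i,\beta}M_i(\alpha,\beta)\,e_i\otimes v_\beta,\qquad s_\beta u_\beta=\sum_{\alpha,i}M_i(\alpha,\beta)\,u_\alpha\otimes e_i .\tag{4.3}
$$

Regard $M_i$ as a square matrix indexed by $\{0\}\cup J$. Row $0$ stands for $J_0$, column $0$ stands for $J_q$, and the entries not yet defined are zero. Let
$$
\Lambda=\operatorname{diag}\big(1,(s_\alpha)_{\alpha\in J}\big),\qquad E=\operatorname{diag}(0,1,\dots,1),\qquad A_i=\Lambda^{-1/2}M_i\Lambda^{-1/2}.
$$

We check the hypotheses of Lemma 4.3. Taking inner products in (4.3) gives $\sum_iM_iM_i^*=\sum_iM_i^*M_i=\Lambda^2$. Equivalently,
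$$
\sum_iA_i\Lambda A_i^*=\sum_iA_i^*\Lambda A_i=\Lambda .
$$
The only possibly non-zero entries of $A_iEA_i$ have indices $\alpha\in J_{j-1}$ and $\alpha'\in J_{j+1}$, with $0<j<q$. By (4.3), they equal
$$
(s_\alpha s_{\alpha'})^{-1/2}\langle f,\,u_\alpha\otimes e_i\otimes e_i\otimes v_{\alpha'}\rangle ,
$$
which vanishes because $f$ is elementary.

Let $c$ be the matrix whose row $0$ is $(z,p)$ and whose other rows vanish. Put $\mathbf X=\sum_iA_i\otimes x_i$ and $\mathbf L=E+c-\mathbf X$. Since $\Psi(0)=-\frac12$, Lemma 4.3 yields
$$
\mathcal L(\mathbf L)\le\frac{|J|}2+|J|\,\Psi(0)+\Psi\Big(\sqrt{|z|^2+\|p\|^2}\Big)=\Psi\Big(\sqrt{|z|^2+\|p\|^2}\Big).
$$

It remains to identify $\mathcal L(\mathbf L)$. Let $\mathbf v$ be the column with entries $\mathbf v_0=1$ and $\mathbf v_\alpha=\sqrt{s_\alpha}\,I(v_\alpha)$. Substituting $x_i$ for $e_i$ in the first identity of (4.3) gives
$$
(\mathbf X\mathbf v)_0=I(f),\qquad(\mathbf X\mathbf v)_\alpha=\mathbf v_\alpha\quad(\alpha\in J).
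$$
Thus $\mathbf L\mathbf v=(Y,0,\dots,0)^{\mathsf T}$, where $Y$ is the operator in the statement.

Let $\mathbf T$ be the identity matrix with column $0$ replaced by $\mathbf v$. It is lower triangular with unit diagonal. The product $\mathbf L\mathbf T$ is upper triangular with diagonal $(Y,1,\dots,1)$. Hence $\mathcal L(\mathbf L)=\mathcal L(Y)$. ∎

**Lemma 4.5.** *For every $T\in\mathscr A$,*
$$
\int_0^{2\pi}\mathcal L(1+e^{i\vartheta}T)\,(1+\cos\vartheta)\,\frac{d\vartheta}{2\pi}\ge\frac12\operatorname{Re}\varphi(T)-\frac12\|T\|_2^2 .
$$

*Proof.* Suppose first that $T$ is a scalar $w$. The integral equals $\frac12\operatorname{Re}w$ if $|w|\le1$, and $\log|w|+\frac12\operatorname{Re}(1/w)$ if $|w|>1$. In the second case, $|\operatorname{Re}w-\operatorname{Re}(1/w)|\le|w|\le|w|^2$. So the inequality holds for scalars. Integrating it against the Brown measure of $T$ gives the general case. ∎

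**Lemma 4.6.** *Let $f$ and $\eta$ be step kernels of norm one, with $f$ of order $q\ge1$, and let $F=I(f)$. For every $Y=\sum_jI_j(\xi_j)\in L^2$:*

- (a) $F\,(Y\diamond\eta)=(FY)\diamond\eta+\mathcal D_\eta\big(\sum_{0\le j<q}I(f\overset j\frown\xi_j)\big)$;
- (b) $\|Y(F\diamond\eta)-(YF)\diamond\eta\|_1\le2\|Y-F\|_2$.

*Proof.* Let $h$ and $\xi$ be step kernels of orders $m$ and $j$, and expand $I(h)I(\xi\otimes\eta)$ by (2.2). The contractions of index $r\le j$ do not involve $\eta$, and they add up to $(I(h)I(\xi))\diamond\eta$. Those of index $r>j$ occur only if $m>j$. They are the arc and star contractions of index $r-j$ of $h\overset j\frown\xi$ with $\eta$. Therefore
$$
I(h)\,(I(\xi)\diamond\eta)=(I(h)I(\xi))\diamond\eta+\mathbf 1_{\{m>j\}}\,\mathcal D_\eta\big(I(h\overset j\frown\xi)\big).
$$
Take $h=f$, and extend in $\xi$ by linearity and by continuity from $L^2$ to $L^1$. This gives (a).

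Now take $\xi=f$ and extend in $h$. The difference in (b) then equals
$$
\mathcal D_\eta\Big(\sum_{m>q}I(\xi_m\overset q\frown f)\Big).
$$
The terms of this sum are orthogonal, so its $L^2$ norm is at most $(\sum_{m>q}\|\xi_m\|^2)^{1/2}\le\|Y-F\|_2$. We conclude by (2.3). ∎

**Lemma 4.7.** *Let $f$ be a mirror-symmetric step kernel of norm one, let $a\in\mathbb R$, and let $\zeta\in\mathbb C^+$. With the notation of (2.4) and (2.5),*
$$
g_F(\zeta)-g_{\pi_a}(\zeta)=g_{\pi_a}(\zeta)\sum_{k\ge1}\omega^k\,\varphi\big((\zeta-F)^{-1}R_k\big).
$$

*Proof.* For $k\ge1$ we have $(\zeta-F)W_k=(\omega+\omega^{-1})W_k-W_{k+1}-W_{k-1}-R_k$. Summing in $L^2$ gives
$$
(\zeta-F)\sum_{k\ge0}\omega^kW_k=\zeta-\omega-\sum_{k\ge1}\omega^kR_k .
$$
Multiply by $(\zeta-F)^{-1}$, take the trace, and divide by $\zeta-\omega$. ∎

**Lemma 4.8.** *On the free Poisson algebra, the following hold.*

1. *For $0\le\rho\le1$, the map $T_\rho:I_k(h)\mapsto\rho^kI_k(h)$ is a contraction for the $L^1$ norm.*
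2. *There is a bilinear map $\mathcal C$ on $L^2\times L^2$ such that*
$$
\mathcal C(I_k(h),I_j(v))=2^{-k}I(h\overset j\frown v)\qquad(j\le k).
$$
*It satisfies*
$$
\|\mathcal C(Y,B)\|_1\le\|Y\|_1\|B\|_\infty,\qquad\|\mathcal C(Y,B)\|_r\le\|Y\|_r\|B\|_2\quad(r=2,\infty).
$$

*Proof.* Consider a centered free Poisson measure on $\mathbb R_+\times[0,2]$, with Lebesgue control measure. For $s\in[0,1]$, its values on the sets $A\times[s,s+1]$ form a copy of $\hat N$. This defines a trace-preserving embedding $\iota_s$ of $\mathscr A$. On kernels, $\iota_s$ tensors each variable with $\mathbf 1_{[s,s+1]}$.

Let $\mathbb E$ be the conditional expectation onto $\iota_0(\mathscr A)$, which we identify with $\mathscr A$. Computing inner products of kernels gives $\mathbb E\,\iota_{1-\rho}=T_\rho$. This proves part 1, and shows that $\mathbb E\,\iota_1=\varphi$.

Define $\mathcal C(Y,B)=\mathbb E(\iota_{1/2}(Y)\,\iota_1(B))$. Kernels in the ranges of $\iota_1$ and $\iota_0$ have disjoint supports, so their integrals multiply by tensor product. For a step kernel $w$ of order $l$, it follows that
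$$
\varphi\big(\iota_{1/2}(I_k(h))\,\iota_1(I_j(v))\,\iota_0(I_l(w))\big)=\mathbf 1_{\{k=j+l\}}\,2^{-k}\,h\overset k\frown(v\otimes w).
$$
This is the stated formula for $\mathcal C$.

The $L^1$ bound follows from Hölder's inequality. For bounded $Y$ and $B$, the Cauchy–Schwarz inequality for conditional expectations gives
$$
\mathcal C(Y,B)\,\mathcal C(Y,B)^*\le\|\mathbb E\,\iota_1(B^*B)\|_\infty\;\mathbb E\,\iota_{1/2}(YY^*)=\|B\|_2^2\;T_{1/2}(YY^*).
$$
The other two bounds follow, and they extend by density. ∎

## References

1. O. Arizmendi. Convergence of the fourth moment and infinite divisibility. arXiv:1306.2674.
2. J. Barbier and N. Macris. The adaptive interpolation method: a simple scheme to prove replica formulas in Bayesian inference. *Probab. Theory Related Fields* 174 (2019).
3. P. Biane and R. Speicher. Stochastic calculus with respect to free Brownian motion and analysis on Wigner space. *Probab. Theory Related Fields* 112 (1998).
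4. S. Bourguin. Poisson convergence on the free Poisson algebra. *Bernoulli* 21 (2015), 2139–2156.
5. S. Bourguin and S. Campese. Free quantitative fourth moment theorems on Wigner space. arXiv:1701.05414.
6. S. Bourguin and G. Peccati. Semicircular limits on the free Poisson chaos: counterexamples to a transfer principle. *J. Funct. Anal.* 267 (2014).
7. L. G. Brown. Lidskii's theorem in the type II case. In *Geometric Methods in Operator Algebras (Kyoto, 1983)*, Longman, 1986.
8. G. Cébron. A quantitative fourth moment theorem in free probability theory. *Adv. Math.* 380 (2021).
9. Z. Chen and X.-D. Li. Fourth-moment theorems for sums of multiple Wigner integrals. arXiv:2611.11415.
10. F. Concetti, D. Belius and G. Genovese. Variational formula for the logarithmic potential of free additive convolutions. arXiv:2506.19064.
11. A. Deya and I. Nourdin. Convergence of Wigner integrals to the tetilla law. arXiv:1107.3538.
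12. B. Driver, B. Hall and T. Kemp. The Brown measure of the free multiplicative Brownian motion. *Probab. Theory Related Fields* 184 (2022).
13. B. Fuglede and R. V. Kadison. Determinant theory in finite factors. *Ann. of Math.* 55 (1952).
14. M. Gao and J. Fang. Multidimensional free Poisson limits on free stochastic integral algebras. arXiv:1706.09198.
15. U. Haagerup and H. Schultz. Brown measures of unbounded operators affiliated with a finite von Neumann algebra. *Math. Scand.* 100 (2007).
16. U. Haagerup and S. Thorbjørnsen. A new application of random matrices: $\mathrm{Ext}(C^*_{\rm red}(F_2))$ is not a group. *Ann. of Math.* 162 (2005).
17. V. Kargin. Fuglede–Kadison determinants of shifted matrix semicircles. arXiv:2610.15180.
18. T. Kemp, I. Nourdin, G. Peccati and R. Speicher. Wigner chaos and the fourth moment. *Ann. Probab.* 40 (2012).
19. T. Mai and R. Speicher. Fuglede–Kadison determinants of matrix-valued semicircular elements and capacity estimates. arXiv:2406.15922.
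20. A. Nica and R. Speicher. *Lectures on the Combinatorics of Free Probability*. Cambridge University Press, 2006.
21. I. Nourdin and G. Peccati. Poisson approximations on the free Wigner chaos. *Ann. Probab.* 41 (2013).
22. D. Nualart and G. Peccati. Central limit theorems for sequences of multiple stochastic integrals. *Ann. Probab.* 33 (2005).
23. G. Vidal. Efficient classical simulation of slightly entangled quantum computations. *Phys. Rev. Lett.* 91 (2003).
24. G. Zheng. Four-moment criteria for Poisson convergence on Poisson and Rademacher chaoses. arXiv:2608.12451.
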